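# Generalized Gauss Inequalities for Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Gauss-type bounds for star-unimodal distributions decay only quadratically, and they approach the Chebyshev bound in high dimensions. We study instead the worst-case probability that a *log-concave* random vector with known mean and covariance leaves a polytope containing its mean. Let $k$ be the number of facets and $r$ the Mahalanobis distance from the mean to the nearest facet. If $r\ge\max\{3,\log^4k\}$, a single semidefinite program determines this probability within a factor $O(r)$, whereas the union bound can lose a factor $k$. Unless P = NP, no polynomial-time method achieves a factor $r^{1-\delta}$ in this regime, and without a restriction on $r$ none can tell whether the probability is close to zero or to one. For large dilations of a fixed polytope we find the exact asymptotics, which are attained by independent exponential variables. At all risk levels up to $1/20$ we also approximate the worst-case quantile within a factor $O(\log^{1/4}2k)$. The probability bounds rest on a dimension-free rigidity theorem, which we prove by viewing a log-concave distribution as $\alpha$-unimodal about a point in its tail.

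## 1 Introduction

Chebyshev's inequality bounds the probability that a standardized random variable $\xi$ exceeds a large threshold $t$ in magnitude by $1/t^2$. Gauss' inequality multiplies this bound by $4/9$ when $\xi$ is unimodal about its mean. If $\xi$ has a log-concave density, the improvement is exponential. Pinelis [12, Theorems 2.5 and 2.7] shows that in this case

$$\mathbb P(\xi\ge t)\le e^{-t}\quad\forall t\in\mathbb R,\qquad\qquad \sup_{\mathbb P}\ \mathbb P(\xi\ge t)=(1+o(1))\,e^{-1-t}\quad\text{as }t\to\infty. \tag{1}$$

The centered exponential distribution attains the asymptotic value. Related sharp univariate inequalities are due to Grechuk and Zabarankin [8].

Multivariate versions of these inequalities ask for the value of

$$\sup_{\mathbb P\in\mathscr P}\ \mathbb P(\xi\notin\Xi), \tag{P}$$

where $\Xi\subseteq\mathbb R^n$ is a polytope and the distributions in $\mathscr P$ have a given mean and covariance matrix. Vandenberghe et al. [17] express (P) as a semidefinite program (SDP) when nothing else is known. To exclude the discrete worst cases behind that bound, Popescu [13] imposes shape constraints through Choquet representations, and Van Parys, Goulart and Kuhn [16] obtain an exact SDP for star-unimodal and $\alpha$-unimodal distributions. The latter authors also identify a limitation. In dimension $n$, Gauss' factor $4/9$ becomes $(2/(n+2))^{2/n}$, which tends to one [16, Section 6].

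Log-concavity does not have this defect. It is preserved by linear maps and independent sums, and it is the standard shape assumption in chance-constrained programming. However, log-concave distributions do not form a convex set, so conic duality no longer solves (P).

To the best of our knowledge, two general guarantees are available for a polytope with $k$ facets. The union bound and (1) determine (P) within a factor $O(k)$. The Gaussian comparison of Eldan and Lehec [6], combined with a theorem of Letwin [9], determines the corresponding quantile within a factor $O(\sqrt{\log k})$; Brazitikos [3] refines that comparison. The recent dimension-free Poincaré inequality (see [2] and the references in [3]) yields exponential concentration, but it controls tail probabilities only up to a constant in the exponent.

The purpose of this paper is to determine how well (P) can be solved for log-concave distributions. For sufficiently rare events we give an SDP whose approximation factor is logarithmic in the inverse probability, and we prove that the exponent of this factor is optimal unless P = NP. We also find the exact tail asymptotics of every fixed polytope and improve the guarantee for quantiles. The main tool is the $\alpha$-unimodality of Olshen and Savage [11] used in [16], applied with the mode far out in the tail.

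**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. A random vector is *isotropic* if it has mean $0$ and covariance matrix $\mathbb I$. The letters $c,C$ denote positive universal constants that may change from line to line. An algorithm approximates a quantity *within a factor* $\rho$ if it returns a number between that quantity and $\rho$ times that quantity.

## 2 Log-concave Gauss inequalities

We first state the main results. Throughout, $n\ge2$, the covariance matrix is positive definite, and the mean lies in the open, possibly unbounded, polytope $\Xi$. After an affine change of coordinates, $\xi$ is isotropic and

$$\Xi=\{\xi\in\mathbb R^n:\ a_i^\top\xi<b_i\ \ \forall i=1,\dots,k\},\qquad \|a_i\|=1,\quad b_i>0,$$

where the pairs $(a_i,b_i)$ are distinct. We refer to the $k$ inequalities as facets. The number $r=\min_ib_i$ is the Mahalanobis distance from the mean to the nearest facet.

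Let $B(\Xi)$ be the value of (P) over all isotropic log-concave distributions. The exponential distribution and (1) give

$$e^{-1-r}\le B(\Xi)\le U,\qquad U=\sum_{i=1}^ke^{-b_i}. \tag{2}$$

For $r\ge3$, put $\bar\ell=\lceil r\rceil+\lceil\log_2k\rceil+2$. Let $\mathscr I$ be the set of pairs $(i,\ell)$ with $\ell$ an integer and $b_i+1\le\ell\le\min\{2b_i,\bar\ell\}$. Define

$$\begin{aligned}V=\max\ \ &\textstyle\sum_{(i,\ell)\in\mathscr I}e^{-\ell}\operatorname{Tr}Z_{i\ell}\\ \text{s.t.}\ \ &Z_{i\ell}\succeq0,\quad \ell^2\,a_i^\top Z_{i\ell}\,a_i\ge b_i^2\operatorname{Tr}Z_{i\ell}\qquad\forall(i,\ell)\in\mathscr I\\ &\textstyle\sum_{(i,\ell)\in\mathscr I}Z_{i\ell}\preceq\mathbb I .\end{aligned}\tag{SDP}$$

The matrix $Z_{i\ell}$ is the covariance spent on directions that cross facet $i$ within distance $\ell$.

**Theorem 1 (Semidefinite bounds)** *Let $r\ge3$. Then $\Delta=1+\log(U/V)$ lies in $[1,\,3+\log k]$, and*

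$$c\,\min\{1,\ V/\bar\ell\}\ \le\ B(\Xi)\ \le\ C\,V\exp\!\big(C(\Delta^4/r)^{1/3}\big). \tag{3}$$

*In particular, if $r\ge\max\{3,\log^4k\}$, then $cV/r\le B(\Xi)\le CV$.*

In the last regime $r$ is of order $\log(1/B(\Xi))$ by (2), and the guarantee depends on neither $n$ nor $k$. Already for $r\ge M(3+\log k)$, the exponential factor in (3) is at most $(e^3k)^{CM^{-1/3}}$.

Problem (SDP) has $O(k\log2k)$ matrix variables. In the original coordinates, with mean $\mu$ and covariance matrix $\Sigma$, its constraints read $\ell^2a_i^\top Z_{i\ell}a_i\ge(b_i-a_i^\top\mu)^2\operatorname{Tr}(\Sigma^{-1}Z_{i\ell})$ and $\sum Z_{i\ell}\preceq\Sigma$. The feasible set is bounded. Since $\ell\ge b_i+1$ in the normalized problem, it contains a ball whose radius has polynomial encoding length. Thus, for rational data, $V$ can be computed within a constant factor in polynomial time.

In contrast to the Chebyshev and unimodal cases, a loss is unavoidable.

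**Theorem 2 (Hardness)** *Fix $\delta\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm performs either of the following tasks, even if the input consists of a cube centered at the mean and a rational correlation matrix:*

*(i) approximating $B(\Xi)$ within a factor $r^{1-\delta}$ on instances with $r\ge\max\{k,\log^4k\}$;*

*(ii) distinguishing $B(\Xi)\ge1-\delta$ from $B(\Xi)\le\delta$.*

Part (i) shows that the exponent of $r$ in Theorem 1 is optimal. It also rules out a factor $k^{1-\delta}$. The source of the difficulty is visible in the multivariate counterpart of (1).

**Theorem 3 (Exact tail asymptotics)** *Fix $\Xi$, and let $\omega$ be the largest number of pairwise orthogonal vectors among the normals $a_i$ with $b_i=r$. Then*

$$B(t\Xi)=(\omega+o(1))\,e^{-1-tr}\qquad\text{as }t\to\infty .$$

*This value is attained asymptotically by a vector with independent exponential and Gaussian coordinates in a suitable orthonormal basis.*

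In view of Theorem 2(ii), at moderate risk levels we turn to the worst-case quantile

$$Q_\varepsilon=\inf\{t>0:\ B(t\Xi)\le\varepsilon\}.$$

Put $p_i=a_i/b_i$, $h(x)=\max_i|p_i^\top x|$ and $G=\mathbb E\,h(g)$, where $g$ is standard Gaussian. Apply Gram–Schmidt orthogonalization with pivoting to the $p_i$. That is, let $\sigma_j$ be the largest distance of any $p_i$ from the span of $u_1,\dots,u_{j-1}$, and, while $\sigma_j>0$, let $u_j$ be the normalized residual of a maximizer.

**Theorem 4 (Worst-case quantiles)** *For every $\Xi$ as above and every $\varepsilon\in(0,1/20]$, the number $\Lambda=\max_j\sigma_j\log(j/\varepsilon)$ satisfies*

$$c\,(G+\Lambda)\le Q_\varepsilon\le C\,(\log2k)^{1/4}\,(G+\Lambda).$$

Since $\operatorname{Var}h(g)\le\sigma_1^2\le\pi G^2/2$, sampling estimates $G$ within a constant factor in randomized polynomial time.

The paper is organized as follows. Section 3 relates log-concavity to $\alpha$-unimodality, and Section 4 derives the rigidity theorem. Section 5 proves Theorem 1, Section 6 proves Theorems 2 and 3, and Section 7 proves Theorem 4. Section 8 gives an application to signal detection.

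## 3 Choquet representations about tail points

Linear images and independent products of log-concave distributions are log-concave [14]. Isotropic log-concave densities are bounded by $1$ on $\mathbb R$ and by a universal constant on $\mathbb R^2$ [10, Section 5].

**Definition 1 ($\alpha$-Unimodality [11])** A random vector $X\in\mathbb R^d$ is $\alpha$-unimodal about $m$ if $\mathbb P(X-m\in tA)\ge t^\alpha\,\mathbb P(X-m\in A)$ for all $t\in(0,1)$ and all Borel sets $A$.

Such a vector has the Choquet representation

$$X\overset{d}{=}m+R\,(Y-m), \tag{4}$$

where $R$ is independent of the random vector $Y$ and $\mathbb P(R\le t)=t^\alpha$ on $[0,1]$; see [4, Theorem 3.5] or [16, Theorem 3]. The following elementary observation allows us to choose the mode freely.

**Lemma 1** *If $X\in\mathbb R^d$ has a log-concave density $f$ and $f(m)>0$, then $X$ is $\alpha$-unimodal about $m$ for every $\alpha\ge d+\log(\sup f/f(m))$.*

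*Proof* Put $\beta=\log(\sup f/f(m))$. For $t\in(0,1)$,

$$f(m+ty)\ge f(m+y)^tf(m)^{1-t}\ge e^{-\beta(1-t)}f(m+y)\ge t^\beta f(m+y).$$

Integrating over $y\in A$ and changing variables gives the claim. □

*Example 1 (Univariate tails)* A standardized variable that is $\alpha$-unimodal about $m$ satisfies $m^2\le\alpha(\alpha+2)$ [16, Proposition 1]. Choosing $\alpha=1+\log(1/f(m))$ gives $f(m)\le e^{2-|m|}$. The exponential rate in (1) is thus a consequence of the inequality between mean and mode.

We now study near-equality in this argument. Let $\xi$ be isotropic and log-concave. For a Borel set $A$ of positive probability, put

$$N=2+\log\frac1{\mathbb P(\xi\in A)},\qquad z=\mathbb E[\xi\mid\xi\in A].$$

For any unit vector $u$, (1) gives

$$u^\top z\le N-2+\frac{\mathbb E\,(u^\top\xi-N+2)_+}{\mathbb P(\xi\in A)}\le N-1 .$$

Hence $\|z\|\le N-1$.

**Definition 2 (Near-extremal sets)** For $\eta\in(0,1/e]$, the set $A$ is $\eta$-extremal if $\|z\|\ge(1-\eta)N$. In this case we write $w=z/\|z\|$ and $\theta=\eta\log(1/\eta)$.

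Every $\eta$-extremal set has $N\ge1/\eta$. The next lemma shows that, up to third moments, $w^\top\xi$ behaves like an exponential variable independent of the other coordinates. Its qualitative precursor is the equality case of Prékopa's inequality [5].

**Lemma 2** *Let $A$ be $\eta$-extremal and let $u\perp w$ be a unit vector. Then $X_1=w^\top\xi$ and $X_2=u^\top\xi$ satisfy*

$$|\mathbb EX_1^3-2|+|\mathbb EX_1^2X_2|\le C\eta^{5/6},\qquad|\mathbb EX_1X_2^2|\le C\sqrt\theta .$$

*Proof* Let $f$ be the density of $X=(X_1,X_2)$, and let $f_A$ be its conditional density given $\xi\in A$. Then $f_A\le e^{N-2}f$, and $f_A$ has mean $m=(\|z\|,0)$. By (1), its second moment is at most $CN^2$. As Gaussians maximize entropy, the entropy of $f_A$ is at most $2\log N+C$. Jensen's inequality for the concave function $\log f$ gives

$$\log f(m)\ge\int f_A\log f\ge2-N+\int f_A\log f_A\ge-N-2\log N-C.$$

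By Lemma 1, $X$ is $\alpha$-unimodal about $m$ with $\alpha=N+2\log N+C$. Since $N\ge1/\eta$,

$$0\le1-\|z\|/\alpha\le C\theta,\qquad1/\alpha\le\theta. \tag{5}$$

Take $Y$ from (4). If a polynomial $p$ is homogeneous of degree $j$ in $x-m$, then $\mathbb Ep(X)=\frac\alpha{\alpha+j}\mathbb Ep(Y)$. By Euler's identity and linearity, every polynomial therefore satisfies

$$\mathbb Ep(Y)=\mathbb E\big[p(X)+\alpha^{-1}(X-m)^\top\nabla p(X)\big].$$

The moments of $X$ of any fixed order are universally bounded by (1). Thus (5) yields

$$\mathbb Ep(Y)=\mathbb E\big[p(X)-\partial_1p(X)\big]+O(\theta), \tag{6}$$

with a constant depending only on $p$. In particular, the moments of $Y$ up to order ten are universally bounded.

Put $q=1+Y_1$. By isotropy, (6) gives the following identities, each with an error $O(\theta)$:

$$\mathbb Eq^2=0,\qquad\mathbb Eq^3=\mathbb EX_1^3-2,\qquad\mathbb Eq^2Y_2=\mathbb EX_1^2X_2,\qquad\mathbb EqY_2^2=\mathbb EX_1X_2^2 .$$

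The first says that $\mathbb Eq^2\le C\theta$. For $F\in\{q,Y_2\}$, Hölder's inequality now gives

$$|\mathbb Eq^2F|\le(\mathbb Eq^2)^{7/8}(\mathbb Eq^2F^8)^{1/8}\le C\theta^{7/8}\le C\eta^{5/6}.$$

Similarly, $|\mathbb EqY_2^2|\le(\mathbb Eq^2\,\mathbb EY_2^4)^{1/2}\le C\sqrt\theta$. □

## 4 Jump directions

In this section we show that all near-extremal sets point along a small, almost orthogonal family of directions. We use Letwin's theorem [9, Theorem 1.2]: every isotropic log-concave $\xi$ and every symmetric matrix $M$ satisfy

$$\operatorname{Var}(\xi^\top M\xi)\le8\|M\|_F^2. \tag{7}$$

Put $T_x=\frac12\mathbb E[(x^\top\xi)\,\xi\xi^\top]$. The trilinear form $T(x,y,y')=y^\top T_xy'$ is symmetric. By (7) and the Cauchy–Schwarz inequality,

$$\big\|\tfrac12\mathbb E[(\xi^\top M\xi)\,\xi]\big\|\le\sqrt2\,\|M\|_F. \tag{8}$$

In particular, $\|T_x\|\le\sqrt2\,\|x\|$.

**Definition 3 (Jump directions)** A unit vector $v$ is a jump direction of $\xi$ if $T_vv=\lambda(v)v$ with $\lambda(v)\ge0.99$, and $\rho(v)=\|T_v-\lambda(v)vv^\top\|$ is at most $0.01$.

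For a vector of independent centered standard exponentials, the coordinate axes are jump directions with $\lambda=1$ and $\rho=0$.

**Proposition 1** *Distinct jump directions satisfy*

$$|v^\top v'|\le1.02\,(\rho(v)+\rho(v'))\le1/40 .$$

*Moreover, $\sum_vvv^\top\preceq5\,\mathbb I$, where the sum runs over all jump directions. In particular, there are at most $5n$ of them.*

*Proof* Write $\gamma=v^\top v'<1$, and let $\lambda,\rho$ and $\lambda',\rho'$ belong to $v$ and $v'$. The symmetric matrix $T_v-\lambda vv^\top$ annihilates $v$, and $T(v,v',v')=\lambda'\gamma$. Hence

$$|\lambda'\gamma-\lambda\gamma^2|\le\rho\,(1-\gamma^2).$$

Adding the same estimate with $v$ and $v'$ exchanged gives $(\lambda+\lambda')|\gamma|(1-\gamma)\le(\rho+\rho')(1-\gamma^2)$. This proves the first claim. It also shows that there are finitely many jump directions $v_j$.

Let $\Gamma$ be their Gram matrix and $D=\operatorname{diag}(\lambda(v_j))$. Applying (8) to $M=\sum_jx_jv_jv_j^\top$ for arbitrary $x_j$ gives $D\Gamma D\preceq2\,\Gamma\circ\Gamma$. By the Schur product theorem, also $D(\Gamma\circ\Gamma)D\preceq2\,\Gamma\circ\Gamma\circ\Gamma$. Therefore

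$$\|\Gamma\|\le(2/0.99^2)^2\,\|\Gamma\circ\Gamma\circ\Gamma\|.$$

We have $\sum_j\Gamma_{ij}^2=v_i^\top(\sum_jv_jv_j^\top)v_i\le\|\Gamma\|$, so the absolute row sums of $\Gamma\circ\Gamma\circ\Gamma$ are at most $1+\|\Gamma\|/40$. Thus $\|\Gamma\|\le4.2\,(1+\|\Gamma\|/40)$, which implies $\|\sum_jv_jv_j^\top\|=\|\Gamma\|\le5$. □

**Theorem 5 (Rigidity of rare events)** *There is a universal $\eta_0\in(0,1/e]$ with the following property. If $\xi$ is isotropic and log-concave and $A$ is $\eta$-extremal with $\eta\le\eta_0$, then $\xi$ has a jump direction $v$ with*

$$\|w-v\|\le C\eta^{5/6}\qquad\text{and}\qquad\rho(v)\le C\sqrt\theta .$$

*Proof* Let $v$ maximize $T(x,x,x)$ over the spherical cap of points $x=w\cos\varphi+u\sin\varphi$, where $u\perp w$ is a unit vector and $0\le\varphi\le1/10$. On this cap, $1-\cos^3\varphi\ge1.49\varphi^2$. Expanding the cubic form and using Lemma 2, we find for small $\eta_0$ that

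$$\begin{aligned}T(x,x,x)-T(w,w,w)&\le-0.99\cdot1.49\,\varphi^2+C\eta^{5/6}\varphi+C\sqrt\theta\,\varphi^2+\sqrt2\,\varphi^3\\&\le-\varphi^2+C\eta^{5/6}\varphi .\end{aligned}$$

The maximizer thus has $\varphi\le C\eta^{5/6}<1/10$. As it lies in the interior of the cap, it satisfies the stationarity condition $T_vv=\lambda v$, where $\lambda=T(v,v,v)=1+O(\eta^{5/6})$.

Lemma 2 also gives $\|T_w-ww^\top\|\le C\sqrt\theta$. Since $\|T_v-T_w\|\le\sqrt2\,\|v-w\|$, we obtain $\rho(v)\le C\sqrt\theta$. For small $\eta_0$, the vector $v$ is therefore a jump direction. □

**Corollary 1** *Let $b>0$ and $\Delta\ge0$ satisfy $\eta=(\Delta+2)/b\le\eta_0$, and let $a,a'$ be unit vectors.*

*(i) Suppose that $A\subseteq\{x:a^\top x\ge b\}$ and $\mathbb P(\xi\in A)\ge e^{-b-\Delta}$. Then there is a jump direction $v$ with $\|a-v\|\le C\sqrt\eta$ and $\|z-(v^\top z)v\|\le Cb\,\eta^{5/6}$.*

*(ii) If both $\mathbb P(a^\top\xi\ge b)$ and $\mathbb P(a'^\top\xi\ge b)$ are at least $e^{-b-\Delta}$, then*

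$$\min\{\|a-a'\|,\ |a^\top a'|\}\le C\sqrt\theta .$$

*Proof* In (i) we have $N\le(1+\eta)b$, and hence $a^\top z\ge b\ge(1-\eta)N$. So $A$ is $\eta$-extremal. As $\|z\|\le N\le2b$, we also have $a^\top w\ge1-\eta$, that is, $\|a-w\|\le\sqrt{2\eta}$. Theorem 5 now proves (i).

For (ii), apply this argument to both half-spaces. If the two jump directions coincide, then $\|a-a'\|\le C\sqrt\eta$. Otherwise their inner product is $O(\sqrt\theta)$ by Proposition 1 and Theorem 5, and so is $a^\top a'$. □

## 5 Semidefinite bounds

We now prove Theorem 1. Let $i$ be a nearest facet. The choice $Z_{i\ell}=a_ia_i^\top$ for $\ell=\lceil r\rceil+1$, with all other variables zero, shows that $V\ge e^{-r-2}$. Since $\ell^2e^{-\ell}$ decreases for $\ell\ge2$, every feasible solution satisfies, for each $i$,

$$\sum_\ell e^{-\ell}\operatorname{Tr}Z_{i\ell}\le\sum_\ell\frac{\ell^2e^{-\ell}}{b_i^2}\,a_i^\top Z_{i\ell}a_i\le e^{-b_i}.$$

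Thus $V\le U\le ke^{-r}$, which proves the bounds on $\Delta$. The last assertion of the theorem follows from (3), because in that regime $\Delta^4\le Cr$, $\bar\ell\le Cr$ and $V\le1$. It remains to prove (3).

### 5.1 The upper bound

Let $\eta_1\le\eta_0$ be a small universal constant. If $(\Delta+2)/r>\eta_1$, then $\Delta\le C(\Delta^4/r)^{1/3}$, and the claim follows from $B(\Xi)\le U\le e^\Delta V$. Assume therefore that $(\Delta+2)/r\le\eta_1$, and fix an isotropic log-concave $\xi$.

For each jump direction $v$, define

$$d(v)=\min\{b_i/a_i^\top v:\ a_i^\top v\ge0.9\},$$

and discard $v$ if no such facet exists. Put $\tau=C_1(\Delta^4/r)^{1/3}$ for a large universal $C_1$, and let

$$A_i=\{x:\ a_i^\top x\ge b_i,\ \ v^\top x<d(v)-\tau\ \text{ for all remaining }v\}.$$

We claim that $\mathbb P(\xi\in A_i)<e^{-b_i-\Delta}$. Otherwise, Corollary 1(i) with $\eta=(\Delta+2)/b_i$ provides a jump direction $v$, which satisfies $a_i^\top v\ge0.9$ if $\eta_1$ is small. The components of $a_i$ and $z$ orthogonal to $v$ have norms at most $C\sqrt\eta$ and $Cb_i\eta^{5/6}$, respectively. Hence

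$$b_i\le a_i^\top z\le(a_i^\top v)(v^\top z)+Cb_i\eta^{4/3}.$$

Since $b_i\eta^{4/3}\le C(\Delta^4/r)^{1/3}$, this gives $v^\top z\ge d(v)-\tau$ for large $C_1$. But $z$ is the conditional mean over $A_i$, where $v^\top x<d(v)-\tau$. This contradiction proves the claim.

A point outside $\Xi$ either lies in some $A_i$ or satisfies $v^\top x\ge d(v)-\tau$ for some $v$. By (1),

$$\mathbb P(\xi\notin\Xi)\le e^{-\Delta}U+e^\tau\sum_ve^{-d(v)}\le V+e^\tau\sum_ve^{-d(v)}. \tag{9}$$

Two unit vectors that both have inner product at least $0.9$ with $a_i$ have mutual inner product at least $0.6$. By Proposition 1, the facets $i(v)$ attaining the minima $d(v)$ are therefore distinct, and the sum in (9) has at most $k$ terms.

Put $\ell(v)=\lceil d(v)\rceil+1$. As $r\ge3$, we have $b_{i(v)}+1\le\ell(v)\le2b_{i(v)}$. Set $Z_{i(v)\ell(v)}=vv^\top/5$ whenever $\ell(v)\le\bar\ell$, and set all other variables to zero. This solution is feasible in (SDP) by Proposition 1. Consequently,

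$$\sum_ve^{-d(v)}\le e^2\sum_ve^{-\ell(v)}\le e^2\big(5V+ke^{-\bar\ell}\big)\le6e^2V .$$

Together with (9), this proves the upper bound in (3). □

### 5.2 Near-worst-case distributions

Let $E_1,E_2,\dots$ be independent standard exponential variables. If $\sum_jy_jy_j^\top\preceq\mathbb I$ and $g'$ is an independent centered Gaussian vector with covariance matrix $\mathbb I-\sum_jy_jy_j^\top$, then

$$\xi=g'+\sum_j(E_j-1)\,y_j \tag{10}$$

is isotropic and log-concave.

**Lemma 3** *Let $\sum_jy_jy_j^\top\preceq\mathbb I$ and $t_j>0$. Suppose that for each $j$ there is a facet $i$ with $t_j\,a_i^\top y_j\ge b_i+2$. Then, for any value of $r$,*

$$B(\Xi)\ge\tfrac14\min\Big\{\tfrac14,\ \sum_je^{-1-t_j}\Big\}.$$

*Proof* Since $t_j\ge2$, each $q_j=e^{-1-t_j}$ is below $1/4$. If $\sum_jq_j>1/2$, delete indices until the sum lies in $[1/4,1/2]$. Take $\xi$ as in (10). For each $j$, with its facet $i$, consider the event

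$$E_j-1\ge t_j,\qquad E_l-1<t_l\ \ \forall l\ne j,\qquad a_i^\top\big(\xi-(E_j-1)y_j\big)\ge-2 .$$

These events are disjoint, and each implies $\xi\notin\Xi$. The last two conditions are independent of $E_j$. They fail with probabilities at most $1/2$ and $1/4$, by the union bound and Chebyshev's inequality, respectively. The $j$-th event thus has probability at least $q_j/4$. □

We now round an optimal solution of (SDP). If $Z\succeq0$ and $\operatorname{Tr}(QZ)\ge0$ for a symmetric $Q$, then $Z$ is a finite sum of matrices $xx^\top$ with $x^\top Qx\ge0$ [15]. Apply this to each $Z_{i\ell}$ with $Q=\ell^2a_ia_i^\top-b_i^2\mathbb I$. After normalizing and choosing signs, we obtain unit vectors $u_j$, weights $\pi_j\in(0,1]$ and pairs $(i_j,\ell_j)\in\mathscr I$ with

$$\sum_j\pi_ju_ju_j^\top\preceq\mathbb I,\qquad\sum_j\pi_je^{-\ell_j}=V,\qquad a_{i_j}^\top u_j\ge\frac{b_{i_j}}{\ell_j}\ge\frac12 .$$

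Put $\beta=1/(16\bar\ell)$, and select each index $j$ independently with probability $\beta\pi_j$. Let $P_j=\mathbb I-u_ju_j^\top$ if $j$ is selected and $P_j=\mathbb I$ otherwise. Define $\Pi_j=P_1\cdots P_j$, with $\Pi_0=\mathbb I$, and $y_j=\Pi_{j-1}u_j$. For selected $j$ we have $y_jy_j^\top=\Pi_{j-1}\Pi_{j-1}^\top-\Pi_j\Pi_j^\top$. Hence the sum of $y_jy_j^\top$ over the selected indices is at most $\mathbb I$.

To compare $y_j$ with $u_j$, we use the argument behind the quantum union bound [7]. Fix $j$, write $a=a_{i_j}$, and put $x=\Pi_{j-1}^\top a$ and $c_l=u_l^\top\Pi_{l-1}^\top a$. With sums running over the selected $l<j$, we have $a-x=\sum c_lu_l$ and

$$\sum c_l^2=1-\|x\|^2\le2a^\top(a-x)=2\sum c_l\,a^\top u_l .$$

The Cauchy–Schwarz inequality gives $\sum c_l^2\le4\sum(a^\top u_l)^2$, and then

$$|a^\top u_j-a^\top y_j|=\Big|\sum c_l\,u_l^\top u_j\Big|\le\sum\big[(a^\top u_l)^2+(u_j^\top u_l)^2\big].$$

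The right-hand side has expectation at most $2\beta$ and is independent of whether $j$ is selected. Call $j$ *good* if it is selected and this right-hand side is at most $4\beta$. By Markov's inequality, $j$ is good with probability at least $\beta\pi_j/2$. Some outcome therefore satisfies $\sum_{j\text{ good}}e^{-\ell_j}\ge\beta V/2$.

For good $j$ we have $a_{i_j}^\top y_j\ge(1-8\beta)\,b_{i_j}/\ell_j$. Since

$$(\ell_j+6)(1-8\beta)\ge\ell_j+4\ge\ell_j+2\ell_j/b_{i_j},$$

Lemma 3 applies to the good indices with $t_j=\ell_j+6$. This gives the lower bound in (3) and completes the proof of Theorem 1. □

## 6 Exact asymptotics and hardness

Suppose that $m$ facets at distance $b$ have pairwise orthogonal normals. Using these normals as the vectors $y_j$ in (10) gives

$$B(\Xi)\ge1-(1-e^{-1-b})^m. \tag{11}$$

Corollary 1(ii) provides a converse.

*Proof (of Theorem 3)* The lower bound follows from (11). For the upper bound, the facets with $b_i>r$ contribute $o(e^{-tr})$ by (1). Given a distribution, call a nearest facet *heavy* if $\mathbb P(a_i^\top\xi\ge tr)\ge e^{-tr}/t$. The other nearest facets also contribute $o(e^{-tr})$.

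Apply Corollary 1(ii) with $b=tr$ and $\Delta=\log t$. Its error bound tends to zero uniformly over all distributions. As the normals are fixed, the heavy facets have pairwise orthogonal normals for large $t$. There are thus at most $\omega$ of them, and each contributes at most $(1+o(1))e^{-1-tr}$ by (1). □

For Theorem 2 we use two results on the independence number $\iota$ of a graph with $n$ vertices. For every $\delta>0$, approximating $\iota$ within a factor $n^{1-\delta}$ is NP-hard [18]. For every constant factor, there is a degree bound $D$ for which approximating $\iota$ within that factor is NP-hard on graphs of maximum degree $D$ [1].

*Proof (of Theorem 2)* Given a graph, let $M$ be a symmetric matrix with entries $\pm1$ on the edges and $0$ elsewhere. Let $s\ge\max\{1,\|M\|\}$ be an integer. Consider zero mean, the correlation matrix $\Sigma=\mathbb I+M/(2s)$ and the cube $(-t,t)^n$. Then $k=2n$ and $r=t$. In isotropic coordinates the normals are $\pm a_1,\dots,\pm a_n$, where $a_i^\top a_j=\Sigma_{ij}$.

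Put $\Delta=\log(2n/\iota)$ and $\eta=(\Delta+2)/t$, and suppose that

$$\eta\le\eta_0\qquad\text{and}\qquad C\sqrt{\eta\log(1/\eta)}<1/(2s), \tag{12}$$

with $C$ from Corollary 1(ii). Distinct normals are at distance at least $1$ from each other. Hence, for any distribution, the facets violated with probability at least $e^{-t-\Delta}$ belong to distinct, pairwise nonadjacent vertices. There are at most $\iota$ of them. The other facets contribute at most $2ne^{-t-\Delta}=\iota e^{-t}$. By (1) and (11),

$$1-\exp(-\iota e^{-1-t})\le B(\Xi)\le2\iota e^{-t}. \tag{13}$$

(i) Fix an integer $m\ge8/\delta$. For independent uniform signs on the edges, $\mathbb E\operatorname{Tr}M^{2m}$ counts the closed walks of length $2m$ that use every edge an even number of times. Each such walk visits at most $m+1$ vertices, so there are at most $(m+1)^{2m}n^{m+1}$ of them. The method of conditional expectations thus finds, in time $n^{O(m)}$, signs with $\|M\|\le(m+1)n^{1/2+1/(2m)}$.

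Let $s$ be this bound rounded up, and let $t=\lceil n^{1+2/m}\rceil$. For large $n$, condition (12) holds and $r\ge\max\{k,\log^4k\}$. By (13), $B(\Xi)$ then equals $\iota e^{-t}$ up to universal factors. An approximation within a factor $r^{1-\delta}$ would approximate $\iota$ within $Ct^{1-\delta}\le n^{1-\delta/2}$, which is NP-hard.

(ii) For a graph of maximum degree $D$, take $M$ to be the adjacency matrix and $s=D$. Since $\iota\ge n/(D+1)$, condition (12) holds for all integers $t\ge t_0(D)$. After replacing the graph by a constant number of disjoint copies, we may assume that $\iota\ge e^{1+t_0}\log(1/\delta)$.

By (13), a distinguishing algorithm must answer "high" at $t=t_0$ and "low" at $t=\lceil\log(2n/\delta)\rceil$. We can therefore find an integer $t$ at which it answers "high" while it answers "low" at $t+1$. Then (13) gives

$$\tfrac12\delta e^t<\iota<e^{t+2}\log(1/\delta).$$

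This approximates $\iota$ within a factor independent of $D$, which is NP-hard for large $D$. □

## 7 Worst-case quantiles

Eldan and Lehec [6] bound the mean of any norm of an isotropic log-concave vector $X\in\mathbb R^d$, $d\ge2$, in terms of a third-moment parameter. That parameter is universally bounded by (7). Hence, for every norm $|\!|\!|\cdot|\!|\!|$,

$$\mathbb E|\!|\!|X|\!|\!|\le C\sqrt{\log d}\ \mathbb E|\!|\!|g|\!|\!| . \tag{14}$$

We apply (14) on subspaces of rapidly increasing dimension. A related dependence on dimension appears in [3, Corollary 1.3].

*Proof (of Theorem 4)* Let $\kappa$ be the median of $h(g)$. By symmetry, $\mathbb P(g\notin\kappa\Xi)\ge1/4$, so $Q_\varepsilon\ge\kappa$. The Gaussian quartile gives $\kappa\ge2\sigma_1/3$, and $\operatorname{Var}h(g)\le\sigma_1^2$ gives $G\le\kappa+\sigma_1$. Thus $G\le3Q_\varepsilon$ and $\sigma_1\le3Q_\varepsilon/2$.

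Next, fix $j$ and $t>Q_\varepsilon$. For each $l\le j$, some facet $i$ has $p_i^\top u_l=\sigma_l\ge\sigma_j$, and all facets have $1/b_i\le\sigma_1$. Lemma 3 therefore applies to $t\Xi$ with $y_l=u_l$ and $t_l=(t+2\sigma_1)/\sigma_j$. As $B(t\Xi)\le\varepsilon<1/16$, it gives

$$j\exp\big(-1-(t+2\sigma_1)/\sigma_j\big)\le4\varepsilon .$$

Hence $\sigma_j\log(j/\varepsilon)\le t+5\sigma_1\le9t$. This proves the lower bound.

For the upper bound, put $L_s=2^s\log(1/\varepsilon)$ for $s=0,1,\dots$. Let $H_s$ be the orthogonal projection onto the span of those $u_j$ with $L_s\le\log(j/\varepsilon)<2L_s$. At most $1+\log_2(1+\log k)$ of these projections are nonzero, and we consider only those.

The rank of $H_s$ is at most $e^{2L_s}$, and pivoting ensures that $\|H_sp_i\|\le\Lambda/L_s$ for all $i$. By Jensen's inequality and the Gaussian maximal inequality,

$$G_s:=\mathbb Eh(H_sg)\le\min\big\{G,\ \Lambda\sqrt{2\log2k}\,/L_s\big\}.$$

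Take $K=\lceil e^{2L_s}\rceil$ independent copies $\xi^1,\dots,\xi^K$ of an isotropic log-concave vector. The vectors $H_s\xi^l$ together form an isotropic log-concave vector in a space of dimension at most $2e^{4L_s}$. By (14) and Gaussian concentration,

$$\mathbb E\max_lh(H_s\xi^l)\le C\sqrt{L_s}\Big(G_s+\frac\Lambda{L_s}\sqrt{2\log K}\Big)\le\frac{M_s}2,$$

where $M_s=C(\sqrt{L_s}\,G_s+\Lambda)$. By Markov's inequality, the maximum stays below $M_s$ with probability at least $1/2$. Independence then gives

$$\mathbb P\big(h(H_s\xi)\ge M_s\big)\le(\log2)/K\le e^{-2L_s}.$$

These probabilities sum to at most $\varepsilon$, and $h(\xi)\le\sum_sh(H_s\xi)$. Thus $Q_\varepsilon\le\sum_sM_s$. Finally, summing two geometric series yields

$$\sum_s\sqrt{L_s}\,G_s\le\sum_s\min\Big\{\sqrt{L_s}\,G,\ \Lambda\sqrt{\tfrac{2\log2k}{L_s}}\Big\}\le C(\log2k)^{1/4}\sqrt{G\Lambda}.$$

The number of terms is also at most $C(\log2k)^{1/4}$, which completes the proof. □

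## 8 Signal detection

Consider the minimum distance detector of [16, Section 8] for a planar lattice constellation with minimum distance $2d$. Suppose that the noise is log-concave with mean zero and covariance matrix $\sigma^2\mathbb I$. All decision regions are translates of one Voronoi cell, so the worst-case symbol error probability is an instance of (P) with $r=d/\sigma$.

The square cell has four nearest facets and $\omega=2$. The hexagonal cell has six, but no two of their normals are orthogonal, so $\omega=1$. By Theorem 3, as $\sigma\to0$ the worst-case error probabilities are asymptotic to

$$2e^{-1-d/\sigma}\ \ \text{(square)}\qquad\text{and}\qquad e^{-1-d/\sigma}\ \ \text{(hexagonal)}.$$

At equal minimum distance, the hexagonal constellation thus halves the worst-case error. The union bound counts nearest facets and ranks the two constellations in the opposite order.

## 9 Conclusion

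We have shown that a log-concave vector can realize nearly extremal tails only along a family of at most $5n$ almost orthogonal directions. For $r\ge\max\{3,\log^4k\}$, this structure reduces the worst-case probability problem to an SDP with approximation factor $O(r)$, and the exponent of that factor is optimal unless P = NP. The same structure gives the exact tail asymptotics of every fixed polytope. We have not optimized the universal constants or the power of $\log k$. It remains open whether the worst-case quantile can be approximated within a constant factor at moderate risk levels.

## References

1. Alon, N., Feige, U., Wigderson, A., Zuckerman, D.: Derandomized graph products. Computational Complexity **5**, 60–75 (1995)
2. Balasubramanian, K., Kasiviswanathan, S.: A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728 (2026)
3. Brazitikos, S.: A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060 (2026)
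4. Dharmadhikari, S., Joag-Dev, K.: Unimodality, Convexity, and Applications. Academic Press (1988)
5. Dubuc, S.: Critères de convexité et inégalités intégrales. Annales de l'Institut Fourier **27**, 135–165 (1977)
6. Eldan, R., Lehec, J.: Bounding the norm of a log-concave vector via thin-shell estimates. In: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics, vol. 2116, pp. 107–122. Springer (2014)
7. Gao, J.: Quantum union bounds for sequential projective measurements. Physical Review A **92**, 052331 (2015)
8. Grechuk, B., Zabarankin, M.: Sharp Chebyshev inequalities for log-concave densities and distribution functions. arXiv:2612.03524 (2026)
9. Letwin, B.: The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164 (2026)
10. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms **30**, 307–358 (2007)
11. Olshen, R., Savage, L.: A generalized unimodality. Journal of Applied Probability **7**, 21–34 (1970)
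12. Pinelis, I.: Exact bounds on the distribution function of isotropic log-concave distributions. arXiv:2610.10289 (2026)
13. Popescu, I.: A semidefinite programming approach to optimal-moment bounds for convex classes of distributions. Mathematics of Operations Research **30**, 632–657 (2005)
14. Prékopa, A.: On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum **34**, 335–343 (1973)
15. Sturm, J., Zhang, S.: On cones of nonnegative quadratic functions. Mathematics of Operations Research **28**, 246–267 (2003)
16. Van Parys, B., Goulart, P., Kuhn, D.: Generalized Gauss inequalities via semidefinite programming. Mathematical Programming **156**, 271–302 (2016)
17. Vandenberghe, L., Boyd, S., Comanor, K.: Generalized Chebyshev bounds via semidefinite programming. SIAM Review **49**, 52–64 (2007)
18. Zuckerman, D.: Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing **3**, 103–128 (2007)
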